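# Topology Is Worth at Most One Snapshot: Exact Data Requirements of Blind False Data Injection Attacks on Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blind false data injection attack (FDIA) learns from recorded measurements the subspace of perturbations that a bad data detector cannot see. On a grid with $n$ buses, existing blind methods need at least $n-1$ snapshots to recover this subspace. Methods that know the topology often need only a few. We prove that the true gap is at most one snapshot. For generic noise-free DC branch flows, we identify a graph parameter $\rho$ such that an observer who knows the topology needs exactly $\lceil\rho\rceil$ snapshots. A blind attacker needs exactly $\lfloor\rho\rfloor+1$, provided that $\rho\ge2$ and the grid is not a ring. Five snapshots suffice on every simple 3-connected grid, whatever its size. For noisy measurements, we give a polynomial-time blind attack that approximates the whole subspace of any sparse grid from $O(\log^3 n)$ snapshots under an excitation condition. We also show that $\Omega(\log n)$ noisy snapshots can be necessary.

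## I. Introduction

Power grids are operated from state estimates, and an FDIA corrupts these estimates by altering meter readings. In the DC model, a perturbation is invisible to the bad data detector (BDD) exactly when it lies in the column space of the measurement Jacobian $H$ [1]. A blind attacker must learn this space from recorded data. The space changes when the grid is reconfigured, so the number of snapshots needed to learn it is a basic security parameter.

Early blind attacks use principal components of the measurements [2], [3]. Their estimates lie in the span of the data, so complete recovery takes at least $n-1$ snapshots. Li et al. [4] observed that a defender who knows the topology can fit one constraint per cycle. Their Cycle-Space Detector (CSD) needs only as many snapshots as the longest basis cycle has branches. They proposed topology as the information that separates the defender from a data-driven attacker.

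More recently, the same authors showed that the weighted cycle space is exactly what a complete attack requires, and they reconstructed it from branch flows [5]. Their reconstruction first extracts a spanning tree from data of rank $n-1$. This leaves open whether topology gives the defender a large advantage in data, or whether existing attacks simply use their data poorly.

We answer this question. Without noise, topology saves at most one snapshot, and for all grids with $\rho\ge2$ we determine exactly when it saves one. In particular, the number of snapshots prescribed for the CSD in [4] always suffices for a blind attacker. With noise, a semidefinite program reduces the attacker's requirement from linear to polylogarithmic in $n$.

The noise-free problem is geometric. Over $T$ snapshots, each bus is a point of $\mathbb R^T$, and each meter reports the direction of an edge whose endpoints are unknown. When the graph is known, this is Whiteley's theory of parallel redrawings [6], [7], and our count for the defender is a consequence of that theory. Martin [8] found the polynomial relations among edge directions in the plane.

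For unknown graphs, the closest result is the theorem of Gortler, Theran and Thurston on unlabeled edge *lengths* [9], from which we take the strategy of comparing measurement varieties. Count matroids are known to determine highly connected graphs [10], but transmission grids have low connectivity. Rigidity theory has also been applied to grid identification from nodal voltages and currents, where $n-1$ snapshots are needed without prior information [11]. Our main new step is to show that, for $T\ge3$, the polynomial relations among directions determine the cycles. It uses a theorem of Loewy on principal minors [12].

Section II fixes the model. Section III gives the exact thresholds, and Section IV treats noise. Section V works out examples, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

A *network* $G$ is a connected oriented graph with $n$ buses and branch set $E=\{1,\dots,m\}$. Parallel branches are allowed and loops are not. Every branch has a flow meter. Let $A\in\mathbb R^{m\times n}$ be the incidence matrix, with rows $a_e$, and let $b_e>0$ be the susceptances. Then $T$ noise-free snapshots form the matrix

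$$Z=HX,\qquad H=\operatorname{diag}(b)A,\qquad X\in\mathbb R^{n\times T}.$$

Row $e$ of $Z$ is $z_e=b_e\,x(e)$, where $x(e)=a_eX$. The *attack space* is $L=\operatorname{Col}(H)$. Its orthogonal complement is the weighted cycle space, whose minimal supports are the cycles of $G$.

For $S\subseteq E$, let $r(S)$ be the rank of the row submatrix $A_S$. A *block* is the branch set of a biconnected component, or a bridge. The rank $r$ is additive over blocks, and $L$ is the direct sum of the spaces $\operatorname{Col}(H_B)$ over the blocks $B$. A *ring* is a network that becomes a single cycle when parallel branches are merged. In the noise-free results, we assume that the true network has a cycle of length at least three.

**Definition 1 (Generic instance).** An instance $(G,b,X)$ is *generic* if the entries of $b$ and $X$ are algebraically independent over $\mathbb Q$.

This holds with probability one whenever $(b,X)$ has a joint density. The snapshots need not be independent.

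**Definition 2 (Snapshot requirements).** We say that $T$ snapshots *suffice blindly* for $G$ if any two generic instances $(G,b,X)$ and $(G',b',X')$, with $n$ buses each and the same data $Z$, have the same attack space. They *suffice with topology* if this holds for $G'=G$. The least such values of $T$ are $T_{\rm blind}(G)$ and $T_{\rm top}(G)$.

Neither observer knows $b$ or $X$. The blind attacker knows only $Z$ and, as in [4], the number of buses.

The *measurement variety* $W(G)\subseteq\mathbb C^{m\times T}$ is the Zariski closure of the set of all matrices $\operatorname{diag}(b)AX$. It is irreducible, defined over $\mathbb Q$, and independent of the orientation. The data of a generic instance form a generic point of $W(G)$: every rational polynomial that vanishes at $Z$ vanishes on $W(G)$.

## III. Blind Recovery of the Attack Space

### A. The Topology-Informed Benchmark

**Definition 3 (Cycle ratio).** For a partition of a block $B$ into nonempty sets $E_1,\dots,E_k$, let $h=\sum_i r(E_i)-r(B)$. If $k\ge2$, then $h\ge1$. The *cycle ratio* is

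$$\rho(G)=\max\frac{k-1}{h},$$

where the maximum is over all blocks and all their partitions with $k\ge2$.

The parts have $k-1$ unknown relative scales, and each snapshot gives $h$ equations between them. The partition into single branches shows that $\rho>1$.

**Proposition 1 (Known topology).** $T$ snapshots suffice with topology if and only if $T\ge\rho(G)$.

The proof is in Appendix A.

### B. Recovery Without Topology

A network $G'$ *fits* $Z$ if $Z=\operatorname{diag}(b')A'X'$ for some real $b'$ and $X'$.

**Theorem 1 (Blind recovery).** Let $(G,b,X)$ be generic, with $T\ge3$ and $T>\rho(G)$. Among the networks with $n$ buses that fit $Z$, let $G'$ minimize $\dim W(G')$. Then every fit on $G'$ has attack space $L$.

In particular, $T$ snapshots suffice blindly. If $G$ is 2-connected, then every fit on every network with $n$ buses has attack space $L$.

The proof is in Appendix B. The theorem gives a finite attack procedure. Fitting is a linear problem in $X'$ and the reactances $1/b'_e$, and $\dim W(G')$ is a combinatorial count given in Appendix A. The enumeration of networks takes exponential time.

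### C. The Exact Value of Topology

The strict inequality in Theorem 1 is necessary.

**Proposition 2 (Ambiguity at the threshold).** Suppose that $T=\rho(G)$ and $G$ is not a ring. Then every generic instance on $G$ has the same data as a generic instance on a network with $n$ buses and different cycles.

The proof is in Appendix C.

**Theorem 2 (Exact snapshot requirements).** If $\rho(G)\ge2$ and $G$ is not a ring, then

$$\boxed{\,T_{\rm top}(G)=\lceil\rho(G)\rceil,\qquad T_{\rm blind}(G)=\lfloor\rho(G)\rfloor+1\,.}$$

For a ring, both numbers equal $n-1$. If $\rho(G)<2$, then $T_{\rm top}=2$ and $T_{\rm blind}\in\{2,3\}$. In all cases, $T_{\rm top}\le T_{\rm blind}\le T_{\rm top}+1$.

*Proof.* Proposition 1 gives $T_{\rm top}$, and it rules out $T<\rho$ for the attacker. Proposition 2 rules out $T=\rho$ unless $G$ is a ring. Theorem 1 shows that $\max\{3,\lfloor\rho\rfloor+1\}$ snapshots suffice. For a ring, the partition into parallel classes gives $\rho\ge n-1$, and $n-1$ generic snapshots span $L$. ∎

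**Corollary 1 (Few snapshots suffice).**

1. If $G$ has a cycle basis whose cycles have at most $g$ branches, then $T_{\rm blind}(G)\le g$.
2. If $G$ is simple and 3-connected, then $T_{\rm blind}(G)\le5$. The constant 5 is optimal.

The proof is in Appendix D. The bound in part 1 is the requirement stated in [4] for a defender who knows the topology. Part 2 applies even to graphs of large girth, in which any five rows of $Z$ are linearly independent.

## IV. A Polynomial-Time Blind FDIA Under Noise

Now let the snapshots $z^{(1)},\dots,z^{(T)}$ be independent with law $\mathcal N(0,\Sigma)$, where

$$\Sigma=K+\sigma^2I,\qquad K=H\Sigma_xH^{\mathsf T}.$$

The network, the susceptances and the state covariance $\Sigma_x$ are arbitrary and unknown. Let $\nu=\max_e\Sigma_{ee}$, let $\hat\Sigma=T^{-1}\sum_t z^{(t)}z^{(t)\mathsf T}$, and let $P$ be the orthogonal projector onto $L$.

The matrix $P$ is the symmetrized transfer-current matrix of $G$ with conductances $b_e^2$. Schild, Rao and Srivastava [13, Thm. 1.5] proved that, for every weighted graph on $n$ vertices, the entrywise absolute value of this matrix has spectral norm at most $\Lambda_n=O(\log^2n)$. Gurel-Gurevich, Nachmias and Sachdeva [14] improved the bound to $\Lambda_n=O(\log n)$.

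Consequently, every grid satisfies $\sum_{e,f}|P_{ef}|\le m\Lambda_n$. The attacker can impose this constraint without knowing any cycle:

$$\hat Q\in\arg\max\Big\{\langle\hat\Sigma,Q\rangle:\ 0\preceq Q\preceq I,\ \operatorname{tr}Q=n-1,\ \sum_{e,f}|Q_{ef}|\le m\Lambda_n\Big\}.\tag{1}$$

This is a constrained form of the Fantope relaxation of Vu et al. [15], and our analysis uses their basic inequality. The new point is that the constraint is valid for all networks and all line parameters.

The attacker injects $a\sim\mathcal N(0,\kappa^2\hat Q)$, where $\kappa$ sets the magnitude. The fraction of the expected attack energy that enters the BDD residual is

$$\operatorname{leak}(\hat Q)=\frac{\operatorname{tr}((I-P)\hat Q)}{n-1}.$$

If $0\preceq Q\preceq I$ and $\operatorname{tr}Q=n-1$, then $\operatorname{tr}Q^2\le n-1$, and hence

$$\|Q-P\|_F^2\le2(n-1)\operatorname{leak}(Q).\tag{2}$$

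Small leakage therefore means that nearly the whole attack space has been learned.

**Theorem 3 (Blind attack under noise).** There is an absolute constant $c_0$ with the following property. If $T\ge\log(m/\delta)$, then with probability at least $1-\delta$ the generalization error on a fresh snapshot satisfies

$$\mathbb E_z\big[z^{\mathsf T}(I-\hat Q)z\big]\le(m-n+1)\sigma^2+c_0\,\nu\,m\Lambda_n\sqrt{\frac{\log(m/\delta)}{T}}.$$

If also $K\succeq\lambda P$ with $\lambda>0$, then on the same event

$$\operatorname{leak}(\hat Q)\le c_0\,\frac{\nu}{\lambda}\,\frac{m}{n-1}\,\Lambda_n\sqrt{\frac{\log(m/\delta)}{T}}.$$

The term $(m-n+1)\sigma^2$ is the error of an observer who knows $H$. When $m=O(n)$ and the excitation ratio $\nu/\lambda$ is bounded, $O(\varepsilon^{-2}\log^3n)$ snapshots give leakage at most $\varepsilon$. In contrast, an estimate of $P$ confined to the span of the data has squared Frobenius error at least $n-1-T$.

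**Proposition 3 (A logarithm is necessary).** For every large $n$, there is a family of models with $m=2(n-1)$ and $\nu/\lambda=3/2$ with the following property. Suppose a blind estimator returns $0\preceq Q\preceq I$ of trace $n-1$, and has leakage at most $1/16$ with probability at least $1/2$ on each model. Then $T\ge\ln n$.

Both results are proved in Appendix E.

## V. Examples

**IEEE 14-bus system.** Apart from the bridge 7–8, this network is one block of rank 12. Partition the block into the subgraph on buses 1–5, the triangles $\{4,7,9\}$ and $\{6,12,13\}$, and the six remaining branches taken singly. Then $k=9$ and $h=2$, so $\rho\ge4$.

For $T=4$, consider the paths 6–5–4–9, 6–11–10–9 and 6–13–14–9. The rows of $Z$ on each path span a hyperplane of $\mathbb R^4$. The three hyperplanes meet in one line, which fixes the reactances on these paths up to a common scale. The other branches of the block are reached through triangles. Thus $\rho=4$, and the requirements are as follows.

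| Method | Topology known | Snapshots |
|---|---|---|
| Span of the data [2], [5] | no | 13 |
| CSD with a minimum cycle basis, as stated in [4] | yes | 6 |
| Optimal blind attacker | no | **5** |
| Optimal informed observer | yes | **4** |

**Two snapshots.** The hypothesis $T\ge3$ in Theorem 1 cannot be dropped. The graph $K_4$ has $\rho=5/3$. A generic drawing of it in the plane has a reciprocal figure [16], which draws the dual graph with the same six edge directions. Triangles and vertex stars are exchanged, so the attack spaces differ. Thus $T_{\rm blind}(K_4)=3$.

## VI. Conclusion and Future Work

With generic noise-free branch flows, keeping the topology secret delays complete knowledge of the attack space by at most one snapshot. Under Gaussian noise, on sparse grids with a bounded excitation ratio, a polynomial-time attacker learns nearly all of that space from polylogarithmically many snapshots.

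Several questions remain open. We have not decided between the values 2 and 3 when $\rho<2$, a dense case in which every block with $n_B\ge3$ buses has at least $2n_B-2$ branches. We do not know whether the exact threshold can be reached in polynomial time. Our bounds under noise leave a gap between $\log n$ and $\log^3n$, and the AC model is not treated.

## Appendix

### A. Slopes and the Proof of Proposition 1

We use the matroid union theorem in its linear form [17], [18]. Let $(a_i)$ be a finite family of vectors with rank function $r$. For vectors $w_i\in\mathbb C^T$ outside a proper algebraic set,

$$\operatorname{rank}\{a_i\otimes w_i:i\in J\}=\min_{F\subseteq J}\big(T\,r(F)+|J\setminus F|\big).\tag{A.1}$$

We apply this to pairs $(e,j)\in E\times\{0,\dots,T-1\}$, with $a_{(e,j)}=a_e$. For a set $J$ of pairs, $\operatorname{supp}J$ is its set of branches, and $r(J)=r(\operatorname{supp}J)$.

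There are finitely many networks on $E$. We can therefore fix *rational* vectors $w_{e,j}$ for which (A.1) holds for every network and every $J$. In particular, $w_{e,0},\dots,w_{e,T-1}$ is a basis for each $e$.

Define the linear forms $\ell_{e,j}(X)=w_{e,j}\cdot x(e)$. The *slopes* of a generic instance are

$$s_{e,j}=\frac{w_{e,j}\cdot z_e}{w_{e,0}\cdot z_e}=\frac{\ell_{e,j}(X)}{\ell_{e,0}(X)},\qquad 1\le j\le T-1.$$

The next lemma is Whiteley's count [6], [7]. We include a short proof in these coordinates.

**Lemma 1.** The slopes indexed by $U\subseteq E\times\{1,\dots,T-1\}$ are algebraically independent over $\mathbb Q$ if and only if $|J|\le Tr(J)-1$ for every nonempty $J\subseteq U$.

*Proof.* The slopes in $J$ are ratios of forms from a space of dimension $Tr(J)$. This proves necessity.

Conversely, suppose that the count holds. By (A.1), for each $e\in\operatorname{supp}U$, the forms indexed by $U\cup\{(e,0)\}$ are independent. Hence, for all $\xi\in\mathbb C^U$ near zero, the forms

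$$\ell_{f,j}-\xi_{f,j}\ell_{f,0},\qquad(f,j)\in U,$$

together with any one such $\ell_{e,0}$, are independent. The common kernel of the displayed forms thus contains a point at which none of these $\ell_{e,0}$ vanishes. That point has slopes $\xi$. The image of the slope map contains an open set, so it satisfies no nonzero polynomial equation. ∎

Algebraic independence of slopes defines a matroid that depends only on $W(G)$. We call its minimal dependent sets *circuits*, and keep the word *cycle* for graphs. By Lemma 1, a circuit $C$ satisfies

$$|C|=Tr(C),\qquad |J|\le Tr(J)-1\quad(\emptyset\ne J\subsetneq C).\tag{A.2}$$

Since $r$ is additive over blocks, each circuit is supported in one block.

For nonempty $S\subseteq E$, let $d(S)$ be the transcendence degree of the slopes of the branches in $S$. Let $W(S)$ be the measurement variety of that subgraph. Each $b_e$ contributes one free scale, so $\dim W(S)=|S|+d(S)$. Define the linear space

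$$Y(S)=\{y\in\mathbb C^S:\text{ all columns of }\operatorname{diag}(y)Z_S\text{ lie in }\operatorname{Col}(A_S)\}.$$

The map $(b_S,A_SX)\mapsto Z_S$ has a domain of dimension $|S|+Tr(S)$. Setting $y_e=1/b_e$ identifies its fiber over the generic point $Z_S$ with the points of $Y(S)$ that have no zero coordinate. Therefore

$$\dim Y(S)=Tr(S)-d(S).\tag{A.3}$$

Call $S$ *rigid* if $d(S)=Tr(S)-1$. Equivalently, $Y(S)$ is the line spanned by $(1/b_e)_{e\in S}$. Single branches and supports of circuits are rigid. The description by $Y$ shows that two rigid sets with a common branch have a rigid union.

**Lemma 2.**

1. All blocks are rigid if and only if $T\ge\rho$.
2. If $T>\rho$, any two distinct branches of a block are joined by a chain of overlapping circuit supports.
3. If $T=\rho$ and the partition $E_1,\dots,E_k$ of $B$ attains $\rho$, then $W(B)=\prod_iW(E_i)$.

*Proof.* Every partition of a block $B$ satisfies

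$$d(B)\le\sum_id(E_i)\le\sum_i\big(Tr(E_i)-1\big)=Tr(B)-1+\big(Th-(k-1)\big).\tag{A.4}$$

If $T<\rho$, this shows that some block is not rigid.

Now partition $B$ into the classes generated by circuit supports. Each class is rigid, and each circuit lies over a single class. Both inequalities in (A.4) are therefore equalities. Since $d(B)\le Tr(B)-1$, we obtain

$$Th\le k-1\le\rho h.$$

If $T\ge\rho$, then $Th=k-1$ and $B$ is rigid. If $T>\rho$, then $h=0$ and $k=1$. This proves parts 1 and 2.

In part 3, $B$ is rigid and $Th=k-1$, so (A.4) gives $d(B)=\sum_id(E_i)$. The inclusion $W(B)\subseteq\prod_iW(E_i)$ is then an inclusion of irreducible varieties of equal dimension. ∎

**Lemma 3.** Let $Z$ come from a generic instance on $G$. Let $G'$ have $n$ buses and satisfy $W(G')=W(G)$. Form the space $Y'(E)$ from $Z$ and $G'$, and let $y$ be a real point of it that is generic over $\mathbb Q(Z)$. Then, after reversing some branches of $G'$, there is a generic instance on $G'$ with data $Z$ and $b'_e=1/|y_e|$.

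*Proof.* The point $Z$ is generic in $W(G')$, so the argument for (A.3) applies to $G'$. Thus $Y'(E)$ lies in no coordinate hyperplane and has dimension $m+T(n-1)-\dim W(G)$. It is defined over the real field $\mathbb Q(Z)$, so the admissible points $y$ are dense among its real points. They have no zero coordinate.

Solve $A'X'=\operatorname{diag}(y)Z$, choosing one row of $X'$ generically over $\mathbb Q(Z,y)$. The field $\mathbb Q(y,X')$ has transcendence degree

$$\dim W(G)+\dim Y'(E)+T=m+Tn.$$

The entries of $y$ and $X'$ are therefore algebraically independent. Finally, reverse the branches with $y_e<0$. ∎

*Proof of Proposition 1.* If $T\ge\rho$, every block is rigid. The data determine $b$ up to one scale per block, and hence determine $L$.

If $T<\rho$, some block $B$ has $\dim Y(B)\ge2$. Apply Lemma 3 with $G'=G$, taking $y\in Y(E)=\bigoplus_BY(B)$ close to $(1/b_e)$, so that $y$ is positive. The product $y_eb_e$ is not constant on $B$. Any two branches of $B$ lie on a common cycle, so this product is not constant on some cycle. The two instances have nonproportional weighted vectors on that cycle, and hence different attack spaces. ∎

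### B. Proof of Theorem 1

We use the following result. We write $J^c$ for the complement of an index set.

**Loewy's theorem [12].** Let $M$ be a square matrix of order at least 4 over a field. Suppose that:

- $M[J,J^c]\ne0$ for every nonempty proper $J$;
- whenever $|J|,|J^c|\ge2$, at least one of $M[J,J^c]$ and $M[J^c,J]$ has rank at least 2.

If $M'$ has the same corresponding principal minors as $M$, then $M'=DMD^{-1}$ or $M'=DM^{\mathsf T}D^{-1}$ for an invertible diagonal matrix $D$ over that field.

Assume from now on that $T\ge3$. Let $C$ be a circuit with $r(C)\ge2$, so that $|C|\ge2T\ge6$. By (A.1) and (A.2), the forms $\ell_i$, $i\in C$, are a basis of the space spanned by the coordinates of $x(e)$, $e\in\operatorname{supp}C$. Define a rational matrix $M$, indexed by $C$, through

$$\ell_{e,0}=\sum_{i\in C}M_{(e,j),i}\,\ell_i\qquad\text{for }(e,j)\in C.$$

Let $\ell_C(X)=(\ell_i(X))_{i\in C}$. The definition of the slopes gives

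$$\big(I-\operatorname{diag}(s_C)M\big)\,\ell_C(X)=0.\tag{A.5}$$

Hence the polynomial $\Phi(\xi)=\det(I-\operatorname{diag}(\xi)M)$ vanishes at $s_C$. Its constant term is 1, and its other coefficients are the principal minors of $M$ up to sign.

**Lemma 4.** The matrix $M$ satisfies the hypotheses of Loewy's theorem, and $\Phi$ is irreducible over $\mathbb Q$.

*Proof.* Let $\emptyset\ne J\subsetneq C$. The rank of $M[J,J^c]$ is the rank of the forms $\ell_{e,0}$, $e\in\operatorname{supp}J$, modulo the forms indexed by $J$.

Apply (A.1) to $J\cup\{(e,0):e\in\operatorname{supp}J\}$. Adding to $F$ a pair over a branch that $F$ already uses does not increase $r(F)$. The minimum is therefore attained by taking all pairs over some set $R$ of branches. Writing $J_R$ for the pairs of $J$ over $R$, we get

$$\operatorname{rank}M[J,J^c]=\min_{R\subseteq\operatorname{supp}J}\Big(Tr(R)-|J_R|+|\operatorname{supp}J\setminus R|\Big).$$

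For $R\ne\emptyset$, (A.2) gives $Tr(R)-|J_R|\ge1$. Thus the rank is at least 1. It equals 1 only in two cases:

- (a) $J$ lies over one branch, so $|J|\le T-1$.
- (b) $|J|=Tr(J)-1$, so $|J|\equiv-1\pmod T$.

Suppose that $|J|,|J^c|\ge2$ and both off-diagonal submatrices have rank 1. Since $T\ge3$, neither $|J|$ nor $|J^c|$ is congruent to 1 modulo $T$. Their sum is divisible by $T$, so neither set is of type (b). Both are then of type (a), which gives $|C|\le2T-2$. This is a contradiction.

Now suppose that $\Phi$ has a nontrivial factorization. It has degree at most one in each variable, so the two factors use disjoint sets of variables. For some nonempty proper $J$, we then have

$$\Phi(\xi)=\Phi(\xi_J,0)\,\Phi(0,\xi_{J^c}).$$

Thus $M$ has the same principal minors as $M[J,J]\oplus M[J^c,J^c]$. Loewy's theorem forces $M[J,J^c]=0$, again a contradiction. ∎

To exclude the transposed alternative in Loewy's theorem, we use circuits with a repeated branch.

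**Lemma 5.** If distinct branches $e,f$ lie in the support of a circuit, then they lie in the support of a circuit that contains two pairs over $e$.

*Proof.* Suppose that the given circuit $C$ has only the pair $(e,i)$ over $e$. Choose $j\ne i$ in $\{1,\dots,T-1\}$. By Lemma 1, replacing $(e,i)$ with $(e,j)$ gives another circuit $C'$.

Any circuit in $C\cup C'$ that omits an element of $C\cap C'$ contains both pairs over $e$. Otherwise it would be a proper subset of $C$ or of $C'$. Circuit elimination gives such a circuit $C''$. If $f\in\operatorname{supp}C''$, we are done.

If not, note that $\{(e,i),(e,j)\}$ is independent, so $C''$ contains some $p\in C\cap C'$. Strong circuit elimination [18] gives a circuit in $(C\cup C'')\setminus\{p\}$ that contains a pair of $C$ over $f$. It omits $p$, so it contains both pairs over $e$. ∎

*Proof of Theorem 1.*

**Step 1: the varieties coincide.** Any network $G'$ that fits the generic point $Z$ satisfies $W(G')\supseteq W(G)$. The minimizers in the theorem are therefore exactly the fitting networks with $W(G')=W(G)$.

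A network with a generic fit is a minimizer, because $Z$ is then generic in $W(G')$. If $G$ is 2-connected, Lemma 2 gives $\dim W(G)=m+T(n-1)-1$. This is the largest possible dimension for $n$ buses, so every fitting network is a minimizer.

It therefore suffices to treat an arbitrary fit $Z=\operatorname{diag}(b')A'X'$ with $W(G')=W(G)$. The two networks have the same circuits and the same function $d$. Put $t_e=b_e/b'_e\ne0$, so that $x'(e)=t_e\,x(e)$.

**Step 2: $t_e/t_f$ is rational when $e$ and $f$ lie in one block of $G$.** By Lemmas 2 and 5, we may assume that $e,f\in\operatorname{supp}C$, where the circuit $C$ contains two pairs over $e$. By (A.2), $r'(C)=|C|/T=r(C)$. If this rank is 1, then $e$ and $f$ are parallel in both networks, and $t_e=\pm t_f$.

Otherwise, form $M,\Phi$ for $G$ and $M',\Phi'$ for $G'$. Equation (A.5) also holds for $M'$ and the nonzero vector $\ell'_C(X')$, so both polynomials vanish at $s_C$. The point $s_C$ has transcendence degree $|C|-1$, so its ideal of rational relations is principal. Both polynomials are irreducible with constant term 1. Hence $\Phi=\Phi'$, and Loewy's theorem applies over $\mathbb Q$.

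Let $J$ consist of two pairs of $C$ over $e$. The two rows indexed by $J$ are equal in $M$, and also in $M'$. If $M'=DM^{\mathsf T}D^{-1}$, then the two columns of $M$ indexed by $J$ are proportional. Both $M[J,J^c]$ and $M[J^c,J]$ would have rank at most 1, contrary to Lemma 4. Hence $M'=DMD^{-1}$ with $D$ rational.

Some partial derivative of $\Phi$ is nonzero and not divisible by $\Phi$, so it does not vanish at $s_C$. The matrix in (A.5) therefore has a one-dimensional kernel. It follows that

$$\ell'_C(X')=\tau D\,\ell_C(X)$$

for a scalar $\tau$. All entries of $\ell_C(X)$ are nonzero. Comparing entries over $e$ and $f$ shows that $t_e/t_f$ is a ratio of diagonal entries of $D$. It is therefore rational.

**Step 3: the attack spaces coincide.** Let $B$ be a block of $G$. It is a single branch or a union of overlapping circuit supports, so it is rigid in both networks. Since $d$ is the same for both, $r'(B)=r(B)$.

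By Step 2, $t_B$ is a scalar multiple of a rational vector $q$ with no zero entry. The first column $x$ of $X$ satisfies

$$\operatorname{diag}(q)A_Bx\in\operatorname{Col}(A'_B).$$

This is a system of rational linear equations in algebraically independent numbers, so it holds for every $x$. By equality of ranks, $\operatorname{diag}(t_B)\operatorname{Col}(A_B)=\operatorname{Col}(A'_B)$. Multiplying by $\operatorname{diag}(b'_B)$ gives $\operatorname{Col}(H_B)=\operatorname{Col}(H'_B)$. Therefore

$$\operatorname{Col}(H')\subseteq\bigoplus_B\operatorname{Col}(H'_B)=L.$$

Both sides have dimension $n-1$, so they are equal. ∎

### C. Proof of Proposition 2

Here $T=\rho\ge2$. Choose a partition of a block that attains $\rho$, so that $k=Th+1$. Its parts are connected subgraphs, since splitting a disconnected part would increase $k$ without changing $h$.

Call these parts, together with the other blocks, the *pieces*, and let $N$ be their number. Their ranks sum to $n-1+h$. By Lemma 2, $W(G)$ is the product of the varieties of the pieces.

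**Reassembling the pieces.** Take disjoint copies of the pieces, and mark two distinct terminal buses in each. Choose one piece as the *spine*, with terminals $u,v$. Arrange $Th$ other pieces into $h$ chains of $T$ pieces, each glued terminal to terminal from $u$ to $v$. Attach every remaining piece to $u$ by one terminal. The resulting network $G'$ has $1+(n-1+h)-h=n$ buses.

Clearly $W(G')$ lies in the product of the varieties of the pieces. For the reverse inclusion, choose generic parameters on each piece separately. Let $\Delta_i\in\mathbb R^T$ be the difference of the terminal states of piece $i$. Along each chain these vectors form a basis, and

$$\Delta_{\rm spine}=\sum_i\alpha_i\Delta_i$$

with every $\alpha_i\ne0$. Multiply the states of piece $i$ by $\alpha_i$ and divide its susceptances by $\alpha_i$. Its data are unchanged, and after translations the states agree at all glued buses. Hence $W(G')=W(G)$.

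**Two assemblies with different cycles.** A cycle of $G'$ that is not inside one piece runs through the spine and one chain, or through two chains. It crosses each of these pieces along a path between the terminals.

Suppose that $N>T+1$. Consider the sets of $T+1$ pieces that are exactly the pieces used by some cycle. This family is nonempty. Since $2T\ne T+1$, all its members contain the spine, so it does not include every set of $T+1$ pieces. Some permutation of the roles of the pieces therefore changes the family, and with it the cycles.

Suppose that $N=T+1$. Then $h=1$ and $G$ is a single block. If every piece had two buses, $G$ would be a 2-connected graph on $T+1$ buses with at most $T+1$ adjacent pairs, and hence a ring. So some piece has at least three buses. Changing its pair of terminals changes the paths along which cycles cross it, and again changes the cycles.

In both cases, some assembly $G'$ has cycles different from those of $G$. Lemma 3 gives a generic instance on a reorientation of $G'$ with the same data. ∎

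### D. Proof of Corollary 1

**Part 1.** Take $T=g-1$. On each basis cycle, the generic vectors $x(e)$ satisfy exactly one linear relation, so the cycle is rigid. The basis cycles in a non-bridge block cover that block. They are also connected through shared branches, since otherwise the cycle space of the block would split. Thus every block is rigid, and $\rho\le g-1$ by Lemma 2. Since $g\ge3$, Theorem 1 applies with $g$ snapshots.

**Part 2.** We show that $\rho<5$. Take a partition that attains $\rho$. As in Appendix C, its parts are connected. If $k=2$, its ratio is at most 1, so assume $k\ge3$.

Call a bus *shared* if it lies in $\mu_v\ge2$ parts. Let $\eta_i\ge2$ be the number of shared buses of part $i$. Counting incidences gives

$$h-1=\sum_{v\text{ shared}}\Big(\frac{\mu_v}{2}-1\Big)+\sum_i\Big(\frac{\eta_i}{2}-1\Big).\tag{A.6}$$

A part with $\eta_i=2$ is a single branch. Indeed, if it had an unshared bus, 3-connectivity would force it to contain every bus. All other branches would then join its two shared buses, and simplicity would give $k=2$.

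Regard the terms of (A.6) as charges. Each single-branch part receives $1/10$ through each endpoint $v$, as follows:

- If $\mu_v\ge3$, the charge comes from $v$. This is possible because $\mu_v/2-1\ge\mu_v/10$.
- If $\mu_v=2$, it comes from the other part at $v$. That part is not a single branch, because $v$ has degree at least three.

Every single-branch part ends with $1/5$. Every other part keeps at least $\eta_i/2-1-\eta_i/10\ge1/5$. Hence $h-1\ge k/5$, so $\rho<5$, and Theorem 1 applies with $T=5$.

For optimality, take a 3-connected cubic graph on $p\ge10$ vertices and replace each vertex by a triangle. The result is simple and 3-connected. Its partition into these triangles and the original edges has $k=5p/2$ and $h=p/2+1$. Thus $\rho\ge(5p-2)/(p+2)\ge4$, and Theorem 2 gives $T_{\rm blind}=5$. ∎

### E. Proofs for Noisy Measurements

*Proof of Theorem 3.* Each product of two coordinates of a snapshot has subexponential norm $O(\nu)$. Bernstein's inequality and a union bound show that, with probability at least $1-\delta$,

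$$\max_{e,f}|\hat\Sigma_{ef}-\Sigma_{ef}|\le\frac{c_0}{2}\,\nu\sqrt{\frac{\log(m/\delta)}{T}}.$$

The matrix $P$ is feasible in (1), so $\langle\hat\Sigma,P-\hat Q\rangle\le0$. Also $KP=K$ and $\operatorname{tr}P=\operatorname{tr}\hat Q$. Therefore

$$\begin{aligned}
\langle K,I-\hat Q\rangle&=\langle\Sigma,P-\hat Q\rangle\\
&\le\langle\Sigma-\hat\Sigma,P-\hat Q\rangle\\
&\le2m\Lambda_n\max_{e,f}|\hat\Sigma_{ef}-\Sigma_{ef}|.
\end{aligned}$$

The generalization error equals $(m-n+1)\sigma^2+\langle K,I-\hat Q\rangle$, which proves the first bound. If $K\succeq\lambda P$, then $I-\hat Q\succeq0$ gives

$$\langle K,I-\hat Q\rangle\ge\lambda\langle P,I-\hat Q\rangle=\lambda(n-1)\operatorname{leak}(\hat Q).$$

This proves the second bound. ∎

*Proof of Proposition 3.* Let $p=n-1$. For a permutation $\pi$ of $\{1,\dots,p\}$, join a central bus to leaf $i$ by the two branches $i$ and $p+\pi(i)$. Orient all branches outward and give them unit susceptance. Let $P_\pi$ be the resulting projector, and take $K=P_\pi$ and $\sigma=1$. Then $\lambda=1$ and $\nu=3/2$. A direct computation gives

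$$\|P_\pi-P_{\pi'}\|_F^2=|\{i:\pi(i)\ne\pi'(i)\}|.$$

If one matrix $Q$ has leakage at most $1/16$ for both $\pi$ and $\pi'$, then (2) shows that they differ in at most $p/2$ positions. A fixed $Q$ therefore succeeds for at most a fraction $1/\lceil p/2\rceil!$ of the permutations.

Choose $\pi$ uniformly. Its mutual information with the data is at most

$$T\cdot\mathrm{KL}\big(\mathcal N(0,I+P_\pi)\,\|\,\mathcal N(0,I)\big)=\frac{Tp(1-\ln2)}{2}\le\frac{Tp}{6}.$$

Apply the data-processing inequality to the event of success, comparing the joint law of $\pi$ and the data with the product of their laws. This gives Fano's bound

$$\Pr(\text{success})\le\frac{Tp/6+\ln2}{\ln(\lceil p/2\rceil!)}.$$

A success probability of at least $1/2$ thus requires $T\ge(3/2-o(1))\ln p$. This exceeds $\ln n$ for large $n$. ∎
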